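# A note on the cost of uniformity in the single functional index model with bounded or smooth design densities

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the estimation of the conditional density of a scalar response $Y$ given a projection $\langle X,\theta\rangle$ of a Hilbertian covariate. The error is measured at a new curve, uniformly over normalized indices $\theta$ spanned by $d\ge2$ basis functions. The conditional densities are Hölder of order at most one, and no lower bound is imposed on the small ball probabilities. When the $d$ scores of $X$ have a bounded, compactly supported density, the minimax expected error is, up to a factor $n^{o(1)}$, that of a covariate of dimension $(d+1)/2$ rather than one. We also find the exponent under a one-sided smoothness condition on this density, and hence the smoothness at which the one-dimensional rate returns. The lower bound rests on an elementary construction: a set of volume $h^{o(1)}$ in the unit cube, through each point of which passes a slab of width of order $h$ meeting the set in volume at most $h^{(d+1)/2}$.

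**Key words:** conditional density, functional index, minimax rate, small ball probability, point–hyperplane incidences.

## 1 Introduction

The single functional index model (Ferraty et al., 2003; Aït-Saïdi et al., 2008) replaces a curve by one of its projections, in the hope of recovering one-dimensional rates. When the projection is chosen from the data, one needs estimates that are uniform in the index.

Attaoui, Laksaci and Ould Saïd (2011) obtained such a result for the kernel estimate of the conditional density, and Kadiri et al. (2022) treated censored responses. The uniform theorem of Attaoui et al. requires, in their condition (U1), a common lower bound on the small ball probabilities of all the projections. For one fixed index, a lower bound of order $h$ is automatic at most curves (Györfi et al., 2002, Chapter 5), and their Corollary 3.1 gives the one-dimensional rate when the projection has a continuous positive density. This suggests an improvement: drop (U1), assume a bounded design density, and keep the one-dimensional rate for the expected error at a new curve.

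We prove that no estimator achieves this. For indices spanned by $d$ basis functions and compactly supported designs, we determine the minimax exponent as a function of the regularity of the design density. Earlier minimax results for index models (Gaïffas and Lecué, 2007; Lepski and Serdyukova, 2014; Serdyukova, 2026) concern the regression along the true index, not all projections at once.

The closest earlier work is geometric. Cohen, Pohoata and Zakharov (2024) showed that at most $h^{-3/2-o(1)}$ points of the unit square can each carry a line staying at distance $h$ from the others. Building on Hunter et al. (2026), Pohoata (2026) attained this exponent using number fields. Discs of radius $h$ around these points have total area only $h^{1/2+o(1)}$. With a bounded design density, that is too little to affect the one-dimensional rate. Our main construction attains the same exponent with total area $h^{o(1)}$. It works in every dimension and uses only integer digits.

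Section 2 describes the model and Section 3 states the results. Section 4 discusses their consequences and limits. The technical proofs are in the Appendix.

## 2 Model

Let $(X_i,Y_i)_{i\le n+1}$ be independent copies of $(X,Y)\in\mathcal F\times\mathbb R$, where $\mathcal F$ is a separable Hilbert space. Fix orthonormal vectors $e_1,\dots,e_d$ with $d\ge2$, and put $k=d-1$. With the usual normalization $\langle\theta,e_1\rangle=1$, the index set is
$$\Theta=\Big\{e_1-\sum_{j=2}^d a_je_j:\ a\in[-1,1]^k\Big\}.$$
We identify a curve with its first $d$ scores $x=(x_1,\bar x)\in\mathbb R\times\mathbb R^k$, so that $\langle x,\theta\rangle=x_1-a\cdot\bar x$. On $\mathbb R^k$ and $\mathbb R^d$, $|\cdot|$ is the maximum norm and $\|\cdot\|$ the Euclidean norm.

Let $f(\theta,y,x)$ be the conditional density of $Y$ at $y$ given $\langle X,\theta\rangle=\langle x,\theta\rangle$. The estimate of Attaoui et al. (2011) is
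$$\hat f(\theta,y,x)=\frac{\sum_{i\le n}K_iH_i}{h_H\sum_{i\le n}K_i},\qquad K_i=K\Big(\frac{\langle x-X_i,\theta\rangle}{h_K}\Big),\quad H_i=H\Big(\frac{y-Y_i}{h_H}\Big),$$
with $0/0=0$. We write
$$\phi_{\theta,x}(h)=\mathbb P(|\langle X-x,\theta\rangle|\le h),\qquad \phi^*_x(h)=\inf_{\theta\in\Theta}\phi_{\theta,x}(h).$$
The risk of an estimator $\tilde f$ based on the first $n$ observations is
$$\mathcal R(\tilde f)=\mathbb E\sup_{\theta\in\Theta}\sup_{|y|\le1}\big|\tilde f(\theta,y,X_{n+1})-f(\theta,y,X_{n+1})\big|,$$
with outer expectation if necessary.

## 3 Main results

Fix $s\ge0$, $b_1,b_2\in(0,1]$, and a constant $M$ that is large enough in terms of $d$ and $s$. Throughout, $\eta>0$ is arbitrary. Positive constants $c,C$ may depend on these parameters and on the kernels. Our assumptions are the following.

**(H1)** The scores of $X$ have a density $p\le M$ that vanishes outside $[-M,M]^d$ and satisfies
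$$p(x)\le2p(x')+M\|x-x'\|^s\qquad(x,x'\in\mathbb R^d).$$

**(H2)** For every $\theta\in\Theta$ we have $f(\theta,\cdot,\cdot)\le M$ and, for all $x,x',y,y'$,
$$|f(\theta,y,x)-f(\theta,y',x')|\le M\big(|\langle x-x',\theta\rangle|^{b_1}+|y-y'|^{b_2}\big).$$

**(H3)** $K$ and $H$ are Lipschitz, $1_{[-1/2,1/2]}\le K\le1_{[-1,1]}$, and $H$ is a probability density supported in $[-1,1]$.

**Comments on the assumptions.** For $s=0$, (H1) only asks for a bounded, compactly supported density. For $s\le2$, its inequality follows from Hölder smoothness of order $s$, because
$$p(x)-2p(x')\le p(x)-2p(x')+p(2x'-x).$$
For any $s>0$ it also holds when $p^{1/s}$ is Lipschitz. Assumption (H2) is a global form of condition (U2) of Attaoui et al. Nothing like (U1) is assumed.

### 3.1 Small ball probabilities, uniformly in the index

We begin with the construction on which the lower bounds rest.

**Theorem 3.1** *For every $h\in(0,1]$ there are Borel sets $E_1,\dots,E_N\subset[0,1]^d$ and indices $\theta_1,\dots,\theta_N\in\Theta$ such that*

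*(i) $|\langle x'-x,\theta_j\rangle|>h$ whenever $x\in E_j$, $x'\in E_i$ and $i\ne j$;*

*(ii) $|\langle x'-x,\theta_j\rangle|\le h$ and $|\bar x'-\bar x|\le\sqrt h$ whenever $x,x'\in E_j$;*

*(iii) $\sum_j\operatorname{vol}(E_j)\ge ch^\eta$.*

Thus each $E_j$ lies in a plate of volume $h^{(d+1)/2}$, and the slab extending this plate misses all the other sets. The next result says how often a lower bound of the type (U1) can fail.

**Theorem 3.2** *Put $\gamma=2s/(2s+k)$ and $\pi(h,t)=\min\{t^\gamma,\,th^{-k/2}\}$. For $0<h\le1/2$ and $0<t\le1$,*
$$ch^{\eta}\,\pi(h,t)\le\sup\mathbb P\big(\phi_X^*(h)<th\big)\le Ch^{-\eta}\,\pi(h,t),$$
*where the supremum is over the laws satisfying (H1).*

For one fixed index, the corresponding probability is at most $Ct$.

**Proof of Theorem 3.2.** Let $\rho_0=t^{2/(2s+k)}$, so that $\pi(h,t)=t\max(\rho_0,h)^{-k/2}$. The upper bound is Lemma 3.2 below with $\rho=\max(\rho_0,h)$. The lower bound is Lemma 3.3 with $\rho=\max(\rho_0,2h)$ and $\tau=c't\rho^{-k/2}\le c'\rho^s$, for a small constant $c'$. ∎

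**Lemma 3.1** *Let $N(h)$ be the largest number of pairs $(x^j,\theta_j)\in[-1,1]^d\times\Theta$ such that $|\langle x^i-x^j,\theta_j\rangle|>h$ for all $i\ne j$. Then $N(h)\le Ch^{-(d+1)/2-\eta}$ for $h\le1$.*

For $d=2$ this is Theorem 1.1 of Cohen et al. (2024), whose method we adapt. The lemma also shows that $\sqrt h$ in Theorem 3.1 cannot be replaced by a higher power of $h$.

**Lemma 3.2** *Under (H1), for $0<h\le\rho\le1$ and $t>0$,*
$$\mathbb P\big(\phi_X^*(h)<th\big)\le C\min\big\{th^{-k/2-\eta},\ \rho^s+t\rho^{-k/2-\eta}\big\}.$$

**Lemma 3.3** *For $0<\rho\le1$ and $0<\tau\le c\rho^s$, there are a $C^\infty$ density satisfying (H1) and a set of probability at least $c\tau\rho^\eta$ on which $\phi_x^*(h)\le C\tau\rho^{k/2}h$ for all $h\le\rho/2$.*

### 3.2 The minimax rate

Let $\mathcal R_n=\inf_{\tilde f}\sup\mathcal R(\tilde f)$, where the supremum is over the laws satisfying (H1) and (H2). Put $\nu=2+1/b_1+1/b_2$, so that $n^{-1/\nu}$ is the rate for a real covariate.

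**Theorem 3.3** *As $n\to\infty$,*
$$\mathcal R_n=n^{-r+o(1)},\qquad r=\min\Big\{\frac1\nu,\ \frac{b_1+s}{b_1\nu+s+(d-1)/2}\Big\}.$$
*In particular, $r=1/\nu$ if and only if $s\ge(d-1)/(2\nu-2)$.*

For designs that are merely bounded, this takes the following form.

**Corollary 3.1** *If $s=0$, then*
$$\frac1r=2+\frac{d+1}{2b_1}+\frac1{b_2}.$$
*Under (H3), the rate $n^{-r+o(1)}$ is then attained by $\min(\hat f,M)$ with $h_K=n^{-r/b_1}$ and $h_H=n^{-r/b_2}$.*

For general $s$ we choose the bandwidths locally. Let $\mathcal E$ consist of the numbers $2^{-i}$ in $[n^{-1/\nu},1]$, and attach to $\epsilon\in\mathcal E$ the bandwidths $h_K=\epsilon^{1/b_1}$ and $h_H=\epsilon^{1/b_2}$. At $(\theta,x)$, take the smallest $\epsilon\in\mathcal E$ with
$$\sum_{i\le n}K_i\ge\frac{\log n}{\epsilon^2h_H},\tag{1}$$
and put $\check f=\min(\hat f,M)$. If there is no such $\epsilon$, put $\check f=0$.

**Proof.** Theorem 3.3 and Corollary 3.1 follow from the next two lemmas. ∎

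**Lemma 3.4** *We have $\mathcal R_n\ge n^{-r-o(1)}$.*

**Lemma 3.5** *Under (H1)–(H3), $\mathcal R(\check f)\le n^{-r+o(1)}$, uniformly in the law. For $s=0$ the same holds for the estimator of Corollary 3.1.*

**Remark 3.1** The densities used in the lower bounds have bounded Hölder norm of order $s$. Hence, for $0<s\le2$, Theorems 3.2 and 3.3 also hold over a sufficiently large Hölder ball of densities supported in $[-M,M]^d$.

## 4 Some applications and comments

### 4.1 Prediction with a selected index

The upper bound applies to $\check f(\hat\theta,\cdot,X_{n+1})$ as an estimate of $f(\hat\theta,\cdot,X_{n+1})$, however $\hat\theta\in\Theta$ depends on the sample and on the new curve. When $b_1=b_2=1$, the exponent for bounded designs is $2/(d+7)$ instead of $1/4$. It returns to $1/4$ exactly at $s=(d-1)/6$.

The lower bound remains true when the design is known and the model of Attaoui et al.,
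$$\mathbb E[Y\mid X]=\mathbb E[Y\mid\langle X,\theta_0\rangle],\tag{2}$$
holds with the known index $\theta_0=e_1$ and a nonconstant link. This is checked at the end of the proof of Lemma 3.4.

### 4.2 Trimming the pseudo-likelihood

The pseudo-likelihood discussed by Attaoui et al. guards against small denominators with a trimming function that does not depend on $\theta$. Suppose that it removes every curve whose expected number of neighbours is below one for some index, that is, $n\phi^*_x(h_K)<1$. Assume $h_K\to0$ and $nh_K\ge1$. By Theorem 3.2, the worst-case probability of removal for bounded designs is
$$h_K^{o(1)}\min\big\{1,\ (nh_K^{(d+1)/2})^{-1}\big\}.$$
For a fixed index it is $O(1/(nh_K))$.

### 4.3 Scope of the results

The least favourable designs depend on $n$, and nothing here contradicts results proved under (U1). We do not determine the factors $n^{o(1)}$. For $s=0$ the difficult curves have probability $n^{-o(1)}$, and we do not claim that this can be made constant. Finally, our examples satisfy (2), but not the stronger requirement that the whole conditional law of $Y$ depend on one projection.

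## 5 Appendix

Auxiliary symbols are local to each proof.

### Proof of Theorem 3.1

The proof combines Behrend's (1946) use of convexity in digits with the tangent-to-a-parabola identity used by Hunter et al. (2026) and Pohoata (2026). The slope is a rearrangement of the digits of $\bar x$. Each of $m$ conditions on $x_1$ costs three digits of volume and forces $kW$ digits of two incident points to agree, where $W$ is large.

We may assume that $h$ is small, since otherwise a single small cube suffices. Fix an integer $W\ge\max(2,2d/\eta)$ and put $m=W^2$. Let $R$ be the largest integer such that, with $B=R^{W+2}$,
$$h\le B^{-(2m+W-1)}.$$
Put $\mu=R^{W-1}/B=R^{-3}$. The constants in $O(\cdot)$ depend only on $d$ and $W$.

*Points and slopes.* Let $A$ be a positive integer constant, chosen below. Consider all arrays $u=(u_{j,i})$, $1\le j\le m$, $0\le i<W$, of vectors in $(A\mathbb Z\cap[0,R))^k$. Entries outside these ranges of $j,i$ are zero. Let $\mathcal X$ be the set of points
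$$\bar x=\sum_{j,i}u_{j,i}R^iB^{-j-i}+\varrho,\qquad\varrho\in[0,B^{-(m+W-1)})^k.$$
The coefficient of each power of $B$ has integer coordinates below $R^W$, written in base $R$. Hence $\bar x\in[0,1)^k$ determines $u$. Attach to $\bar x$ the slope
$$a=2\sum_{j,i}u_{j,W-1-i}R^iB^{-j-i}\in[0,1]^k.$$
Let $a_{<l}$ and $a_{\ge l}$ be the parts of this sum with $j<l$ and $j\ge l$.

*The set.* For $1\le l\le m$, write $u_l=(u_{l,i})_i$ and define
$$Q_l=\|u_l\|^2+\frac2R\sum_iu_{l,i}\cdot u_{l+1,i-1},$$
$$\Psi_l(x)=B^{2l+W-2}(x_1-a_{<l}\cdot\bar x)-\mu Q_l\pmod1.$$
Cut $\mathbb R/\mathbb Z$ into $R^3$ arcs of length $\mu$. Classify the points $x\in[0,1]\times\mathcal X$ by the arcs containing $\Psi_1(x),\dots,\Psi_m(x)$ and by the parity of $\iota(x)=\lfloor(x_1-a\cdot\bar x)/h\rfloor$. A class $E$ of largest volume satisfies, for large $R$,
$$\operatorname{vol}(E)\ge\tfrac12R^{-3m}(R/A)^{kmW}B^{-k(m+W-1)}\ge R^{-4dW^2}\ge h^{2d/W}.\tag{3}$$
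The last step uses $h\le R^{-2W^3}$.

*Claim.* If $x,x'\in E$ and $|x_1'-x_1-a\cdot(\bar x'-\bar x)|\le h$, where $a$ is the slope at $\bar x$, then $u'=u$.

Put $\Delta=u'-u$, and suppose inductively that $\Delta_j=0$ for $j<l$. Both points then have the same $a_{<l}$. Since $B^{2l+W-2}h\le\mu$,
$$\Psi_l(x')-\Psi_l(x)\equiv B^{2l+W-2}a_{\ge l}\cdot(\bar x'-\bar x)-\mu(Q_l'-Q_l)+O(\mu).\tag{4}$$
Expand the first term on the right. As $|a_{\ge l}|=O(RB^{-l})$, the remainder $\varrho'-\varrho$ contributes $O(R/B)=O(\mu)$. The other terms are
$$2\,u_{j,W-1-i}\cdot\Delta_{j',i'}\ R^{i+i'}B^{-1-g},\qquad j,j'\ge l,$$
where $e=j+j'-2l\ge0$ and $g=e+i+i'-(W-1)$.

If $g<0$, the term is an integer. Otherwise its last factor is
$$R^{i+i'}B^{-1-g}=\mu R^{-e}(R/B)^g,$$
so the term is $O(\mu)$ when $g\ge1$ or $e\ge2$. There remain the terms with $g=0$ and $(j,j')$ equal to $(l,l)$, $(l,l+1)$ or $(l+1,l)$. They contribute, respectively,
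$$2\mu\,u_l\cdot\Delta_l,\qquad\frac{2\mu}R\sum_iu_{l,i}\cdot\Delta_{l+1,i-1},\qquad O(\mu\|\Delta_l\|).$$
On the other hand,
$$Q_l'-Q_l=2u_l\cdot\Delta_l+\|\Delta_l\|^2+\frac2R\sum_iu_{l,i}\cdot\Delta_{l+1,i-1}+O(\|\Delta_l\|).$$
The left side of (4) is within $\mu$ of an integer. Therefore
$$\mu\|\Delta_l\|^2\equiv O\big(\mu(1+\|\Delta_l\|)\big)\pmod1.$$
Both sides are $O(1/R)$, so for large $R$ this is an equality of real numbers. Hence $\|\Delta_l\|\le C_0$, with $C_0$ independent of $A$ and $R$. Choosing $A>C_0$ forces $\Delta_l=0$, which proves the claim.

*Conclusion.* Let the $E_j$ be the level sets of $(u,\iota)$ in $E$, and let $\theta_j$ have the corresponding slope. Property (i) follows from the claim when the arrays differ, and from the parity of $\iota$ when they agree. Property (ii) holds because $B^{-(m+W-1)}\le\sqrt h$ for large $R$, by the maximality of $R$ and $W\ge2$. Property (iii) is (3). ∎

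### Proof of Lemma 3.1

Steps 1 and 2 follow the scheme of Cohen et al. (2024): regularization, rescaling of boxes, an initial estimate and the high-low inequality. Step 3 is a direct argument replacing their analysis of Lipschitz functions.

Put $\kappa=(d+1)/2$. Call $g=(x,a)$ a flag, and let $z(g,g')=x_1'-x_1-a\cdot(\bar x'-\bar x)$. Then
$$z(g,g'')=z(g,g')+z(g',g'')+(a'-a)\cdot(\bar x''-\bar x').\tag{5}$$
Suppose that, along a sequence $h\to0$, there are sets $G$ of flags as in the lemma with $\#G\ge h^{-\kappa-\eta}$. Their points are $h/d$-separated, so $\#G\le Ch^{-d}$.

**Step 1: regularization.** An $(\alpha,\beta)$-cell is specified by a grid cube of side $\alpha$ for $\bar x$, a grid cube of side $\beta$ and corner $a_0$ for $a$, and a grid interval of length $\alpha\beta$ for $x_1-a_0\cdot\bar x$. The cell of $g$ lies in the box
$$B(g;\alpha,\beta)=\{g':|\bar x'-\bar x|\le\alpha,\ |a'-a|\le\beta,\ |z(g,g')|\le d\alpha\beta\}.$$
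Conversely, for $A,A'\ge1$, the set
$$\{g':|\bar x'-\bar x|\le A\alpha,\ |a'-a|\le A\beta,\ |z(g,g')|\le A'\alpha\beta\}\tag{6}$$
meets at most $CA^{2k}(A+A')$ cells, as one sees by first fixing the two cubes. For $v\in[0,1]^2$, a $v$-cell means an $(h^{v_1},h^{v_2})$-cell.

Take a grid of $J$ points in $[0,1]^2$ whose mesh tends to zero so slowly that $\Lambda_0=(1+\log_2\#G)^J=h^{-o(1)}$. By pigeonholing, keep $\#G/\Lambda_0$ or more flags such that, for each grid point $v$, their $v$-cells all have sizes in one range $[n_v,2n_v)$. There are at most $\#G/n_v$ such cells. Repeatedly delete any of them containing fewer than $n_v/(2J\Lambda_0)$ remaining flags. At least half of the kept flags survive, and we rename them $G$.

Let $h^{-m_h(v)}$ be the largest number of flags of $G$ in a $v$-cell. By (6),
$$|m_h(v)-m_h(v')|\le C|v-v'|_1+o(1).$$
Along a subsequence, $m_h$ therefore converges uniformly to a Lipschitz function $m\ge0$. Using a nearby grid point $v'\ge v$ for the lower bound, we obtain
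$$\#\big(G\cap B(g;h^{v_1},h^{v_2})\big)=h^{-m(v)+o(1)},\tag{7}$$
uniformly in $v$ and $g\in G$. Moreover $m(0)\ge\kappa+\eta$. Separation and continuity give $m(v)=0$ for $|v|_1\ge1$.

**Step 2: a functional inequality.** Let $\mathbf i=(1,0)$, $\mathbf j=(0,1)$ and $\mathbf 1=(1,1)$. Put
$$u(v)=m(v)+\kappa|v|_1,\qquad\bar u(v,\sigma)=\tfrac12\big[u(v+\sigma\mathbf i)+u(v+\sigma\mathbf j)\big],$$
and define $\bar m$ in the same way. We show that, for $t>0$ and $|v|_1+2t<1$,
$$2\bar u(v,t)-u(v+t\mathbf 1)\le\max_{0\le\sigma\le1-|v|_1}\big\{\bar u(v,\sigma)-(t-\sigma)_+\big\}.\tag{8}$$

Put $\alpha=h^{v_1}$, $\beta=h^{v_2}$ and $\delta=h^t$. Fix $g_0\in G$ and let $G'=G\cap B(g_0;2\alpha,2\beta)$. Count the triples in $G$ with
$$g''\in B(g_0;\alpha,\beta),\qquad g\in B(g'';\alpha,\delta\beta),\qquad g'\in B(g'';\delta\alpha,\beta).$$
By (7) there are $h^{-m(v)-2\bar m(v,t)+o(1)}$ of them. By (5), each has $g,g'\in G'$ and $|z(g,g')|\le4d\delta\alpha\beta$.

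Given $g,g'$, put $g^*=(x',a)$. Then $|\bar x''-\bar x'|\le\delta\alpha$, $|a''-a|\le\delta\beta$ and $|z(g^*,g'')|\le2d\delta\alpha\beta$. So $g''$ lies in one of $C/\delta$ cells of type $v+t\mathbf 1$.

Now rescale $G'$, giving $g$ the coordinates
$$\big(z(g_0,g)/(\alpha\beta),\ (\bar x-\bar x_0)/\alpha,\ (a-a_0)/\beta\big).$$
This divides $z$ by $\alpha\beta$ and leaves $|\bar x|,|a|\le2$. Let $\chi$ be a smooth probability density supported in $[-1,1]$ and positive on $[-1/2,1/2]$. In the new coordinates, put
$$S(\lambda)=\sum_{g,g'\in G'}e^{2\pi i\lambda z(g,g')},\qquad I(\varrho)=\frac1\varrho\sum_{g,g'\in G'}\chi\Big(\frac{z(g,g')}\varrho\Big)=\int\hat\chi(\varrho\lambda)S(\lambda)\,d\lambda.$$
The count of triples gives
$$I(8d\delta)\ge h^{-m(v)-2\bar m(v,t)+m(v+t\mathbf 1)+o(1)}.\tag{9}$$

For $\Lambda\ge1$, let $M_P$ be the largest number of flags of $G'$ whose points $x$ lie in one cube of side $1/\Lambda$. Define $M_L$ likewise for the hyperplane coordinates $(a,b)$, where $b=x_1-a\cdot\bar x$. If $|\psi|\le1$ and $\psi$ is supported in $\Lambda\le|\lambda|\le2\Lambda$, then
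$$\Big|\int\psi S\Big|\le C\,\#G'\,\Lambda^\kappa\sqrt{M_PM_L}.\tag{10}$$

To see this, write $\int\psi S=\sum_gF(a_g,b_g)$, where
$$F(a,b)=\sum_{g'}\int\psi(\lambda)e^{2\pi i\lambda(x_1'-a\cdot\bar x'-b)}d\lambda.$$
Plancherel's theorem in $b$ and the substitution $\xi=\lambda(1,-a)$ give
$$\int_{|a|\le3}\int|F|^2\,db\,da\le\Lambda^{-k}\int_{|\xi|\le6\Lambda}\Big|\sum_{g'}e^{2\pi i\xi\cdot x'}\Big|^2d\xi\le C\Lambda\,\#G'\,M_P.$$
For the last inequality, majorize the indicator of the cube by a function whose Fourier transform is $O(\Lambda^d)$ and supported in a cube of side $1/\Lambda$. The same argument allows bounded coefficients in the sum, so derivatives of $F$ of order $j$ satisfy this bound multiplied by $C\Lambda^{2j}$. Sobolev's inequality on cubes of side $1/\Lambda$ now gives
$$\sum_g|F(a_g,b_g)|^2\le C\Lambda^{d+1}\#G'\,M_PM_L,$$
and (10) follows by Cauchy–Schwarz.

For $\Lambda=h^{-\sigma}$ with $0\le\sigma\le1-|v|_1$, (6) gives $\sqrt{M_PM_L}\le h^{-\bar m(v,\sigma)+o(1)}$. For larger $\Lambda$, these counts do not increase. With $h'=h^{1-|v|_1}$, separation gives $I(h')=\chi(0)\#G'/h'$. Also
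$$|\hat\chi(8d\delta\lambda)-\hat\chi(h'\lambda)|\le C\min\{\delta|\lambda|,\ 1,\ (h'|\lambda|)^{-d}\}.$$
Sum (10) over dyadic $\Lambda$, and use $|S|\le(\#G')^2$ for $|\lambda|\le1$. Since $1<\kappa<d$, we get
$$I(8d\delta)\le h^{-m(v)+o(1)}\max_{0\le\sigma\le1-|v|_1}h^{(t-\sigma)_+-\kappa\sigma-\bar m(v,\sigma)}.$$
Comparison with (9) proves (8).

**Step 3: a maximum principle.** We have $u(0)\ge\kappa+\eta$, while $u=\kappa$ on $|v|_1=1$. We show that this contradicts (8).

Let $L\ge1$ be a Lipschitz constant of $u$ for $|\cdot|_1$. Put $c_0=\min(1,\eta/3)$ and $\Gamma(\xi)=-(\xi_1+\xi_2)/2$. Below, $w$ ranges over the nonnegative quadrant. Call $\xi\in\mathbb R^2$ *admissible* if $\Gamma(\xi)>0$ and there are $v$, $0<\ell\le1-|v|_1$ and $\mu>0$ such that

(a) $u(v+w)\le u(v)+\xi\cdot w$ for $|w|_1\le\ell$;

(b) $\bar u(v,\sigma)\le u(v)-\mu\sigma$ for $0\le\sigma\le1-|v|_1$.

Admissible vectors lie in $[-L,L]^2$. Maximizing $u(v)+2c_0|v|_1$ over $|v|_1\le1$ shows that $-2c_0\mathbf 1$ is admissible. Put
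$$\Phi(\xi)=\|\xi\|^2+2L^2\Gamma(\xi)/c_0.$$
Then $\Phi(-2c_0\mathbf 1)\ge4L^2$, and every admissible $\xi$ with $\Phi(\xi)\ge4L^2$ has $\Gamma(\xi)\ge c_0$. From any such $\xi$ we produce an admissible vector at which $\Phi$ is larger by a fixed amount. This contradicts the boundedness of $\Phi$ on $[-L,L]^2$.

For $|w|_1\le\ell$ let $D(w)=u(v)+\xi\cdot w-u(v+w)$, which is nonnegative and $2L$-Lipschitz. Put $\rho=\min\{\ell/4,\mu\ell/(6L)\}$. Two distinct points of the segment $|w|_1=\rho$ can be written $w^0+t\mathbf i$ and $w^0+t\mathbf j$. Apply (8) at $v+w^0$.

The left side is at least
$$u(v)+\xi\cdot w^0-D(w^0+t\mathbf i)-D(w^0+t\mathbf j).$$
The right side is at most $u(v)+\xi\cdot w^0-c_0t$. For $\sigma\le\ell/2$ this follows from (a). For $\sigma>\ell/2$ it follows from (b), which gives $\bar u(v+w^0,\sigma)\le u(v)-2L\rho$. Hence
$$D(w^0+t\mathbf i)+D(w^0+t\mathbf j)\ge c_0t.$$

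Write $\omega(w)=w_1-w_2$, and let $q\rho$, with $|q|\le1$, be its value at a minimizer of $D$ on the segment. Then $D\ge\frac{c_0}4|\omega-q\rho|$ on the segment. For $\rho\le|w|_1\le\ell$, comparison with $\rho w/|w|_1$ loses at most $3L(|w|_1-\rho)$. Multiplying the resulting bound by $c_0/(12L)$ and using $D\ge0$, we obtain
$$D(w)\ge c_1|\omega(w)-q\rho|-\tfrac{c_0}4(|w|_1-\rho),\qquad c_1=\frac{c_0^2}{48L}.$$

For $0<\epsilon\le c_1$ and either sign, define
$$\psi_\pm(w)=\pm c_1\omega(w)-(\pm c_1q+\epsilon)\min(|w|_1,\rho)-\tfrac{c_0}4(|w|_1-\rho)_+.$$
The function $D-\psi_\pm$ vanishes at $0$ and is at least $\epsilon\rho$ for $\rho\le|w|_1\le\ell$. It therefore has a minimizer $w^*$ with $|w^*|_1<\rho$. At $v^*=v+w^*$, property (a) holds with radius $\rho-|w^*|_1$ for the vector
$$\xi_\pm=\xi+\epsilon\mathbf 1\pm c_1(q-1,q+1),$$
and $\Gamma(\xi_\pm)\ge c_0-2c_1>0$.

Property (b) holds there too. For $\sigma\le\ell/2$, minimality gives $\bar u(v^*,\sigma)-u(v^*)\le-3c_0\sigma/4$, because the term in $\omega$ averages out. For $\sigma>\ell/2$, this difference is at most $-\mu\sigma+2L\rho\le-\mu\sigma/3$.

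Thus both $\xi_\pm$ are admissible. For small $\epsilon$,
$$\tfrac12\big[\Phi(\xi_+)+\Phi(\xi_-)\big]\ge\Phi(\xi+\epsilon\mathbf 1)+2c_1^2\ge\Phi(\xi)+c_1^2,$$
which is the required increase. ∎

### Proof of Lemma 3.2

For a Borel set $\Omega$, put
$$\phi_x^\Omega(h)=\inf_\theta\mathbb P(X\in\Omega,\ |\langle X-x,\theta\rangle|\le h),\qquad S=\{x\in\Omega:\phi_x^\Omega(h)<\delta\}.$$
We first show, by subsampling as in Cohen et al. (2024), that
$$\mathbb P(X\in S)\le4\delta N(h/M).\tag{11}$$

We may assume $\delta\le1/2$. By continuity in $\theta$, we can select measurably, for each $x\in S$, a slab witnessing $\phi_x^\Omega(h)<\delta$. Draw $l=\lceil1/\delta\rceil$ independent copies of $X$. Keep those in $S$ whose slab contains no other sampled point of $\Omega$. At most $N(h/M)$ points are kept. Their expected number is at least
$$l\,\mathbb P(X\in S)(1-\delta)^{l-1}\ge\mathbb P(X\in S)/(4\delta),$$
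which proves (11). Taking $\Omega=\mathbb R^d$ and using Lemma 3.1 gives the first bound.

Now let $\Omega=\{p\ge2M(2\rho)^s\}$, so that $\mathbb P(X\notin\Omega)\le C\rho^s$. By (H1), $p(x+ue_1)\ge p(x)/4$ for $x\in\Omega$ and $|u|\le2\rho$. Integrating over parallel hyperplanes gives
$$\phi_x^*(h)/h\ge\phi_x^\Omega(\rho)/(4\rho).$$
The second bound follows from (11) at width $\rho$ with $\delta=4t\rho$. ∎

### Proof of Lemma 3.3

Apply Theorem 3.1 at width $\rho$, and put $\sigma=\rho/(8d)$. By mollification, choose smooth functions $0\le v_j\le1$ with derivatives of order $i$ bounded by $C_i\rho^{-i}$, such that $v_j=1$ on the $\sigma$-neighbourhood of $E_j$ and $v_j=0$ outside its $2\sigma$-neighbourhood $\tilde E_j$. Neighbourhoods are taken in the maximum norm. Then $\operatorname{vol}(\tilde E_j)\le C\rho^{(d+1)/2}$, and
$$|\langle x'-x,\theta_j\rangle|>\rho/2\qquad(x\in\tilde E_j,\ x'\in\tilde E_i,\ i\ne j).\tag{12}$$
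Put $v=\sum_jv_j$.

Fix a smooth function $\zeta(x)=\zeta_1(x_1)\zeta_2(\bar x)$ with values in $[0,1]$, equal to one on $[-5d,5d]\times[-\frac32,\frac32]^k$ and supported in $[-6d,6d]\times[-2,2]^k$. Take it to be an integer power, of exponent greater than $s$, of a smooth nonnegative function. Let $p_0(x)=\zeta(x-12de_1)/\int\zeta$. For a fixed integer $L>s$, define
$$p=\tau(v^L+\rho^d\zeta)+\beta p_0,\tag{13}$$
where $\beta\in[1/2,1]$ makes the integral equal to one.

For $a,b\ge0$ we have $a^L\le2b^L+C_L|a-b|^L$. Hence
$$\tau v(x)^L\le2\tau v(x')^L+C_L\tau\rho^{-s}\|x-x'\|^s.$$
The same argument applies to $\zeta$ and $p_0$. Thus (H1) holds when $\tau\le c\rho^s$ with $c$ small.

Put $E=\bigcup_jE_j$, so that $\mathbb P(X\in E)\ge c\tau\rho^\eta$. For every $\theta\in\Theta$, the support of $v$ projects into $(-2d,2d)$. On $[-3d,3d]$, the marginal of $\zeta$ along $\theta$ is constant and that of $p_0$ vanishes. For $x\in E_j$ and $h\le\rho/2$, (12) and property (ii) therefore give
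$$\phi_{\theta_j,x}(h)\le Ch\tau(\rho^{k/2}+\rho^d).\qquad∎$$

### Proof of Lemma 3.4

We use Assouad's method (see Tsybakov, 2009). Let $q$ be an even Lipschitz density equal to $1/4$ on $[-1,1]$. Let $\psi$ be even, Lipschitz and supported in $[-1,1]$, with $\int\psi=0$ and $|\psi|\le\psi(0)=1$.

Take the design (13) with $\tau=c\rho^s$, and put $\epsilon=c\rho^{b_1(1+d/L)}$ and $g=\epsilon^{1/b_2}$. For $\omega\in\{-1,1\}^N$, let the density of $Y$ given $X=x$ be
$$q(y)+\epsilon\psi(y/g)\,m_\omega(x),\qquad m_\omega=\frac\tau p\sum_j\omega_jv_j^L\in[-1,1].\tag{14}$$

*Verification of (H2).* For an index with slope $a$, put
$$p_j(t)=\int v_j^L(t+a\cdot\bar x,\bar x)\,d\bar x,\qquad U=\sum_j\omega_jp_j,\qquad V=\sum_jp_j+\rho^d\!\int\zeta_2.$$
Then
$$f(\theta,y,x)=q(y)+\epsilon\psi(y/g)\,(U/V)(\langle x,\theta\rangle).$$
Distinguishing the cases $v\ge\rho^{d/L}$ and $v<\rho^{d/L}$, we find
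$$\sum_j|\partial_1v_j^L|\le C\rho^{-1-d/L}(v^L+\rho^d\zeta).$$
Hence $|U'|+|V'|\le C\rho^{-1-d/L}V$. The ratio $U/V$ is therefore bounded by one and is $C\rho^{-1-d/L}$-Lipschitz. The choices of $\epsilon$ and $g$ give (H2).

*The bound.* Let $x\in E_j$ and $\theta=\theta_j$. At $t=\langle x,\theta_j\rangle$, (12) gives $p_i(t)=0$ for $i\ne j$, while $p_j(t)\ge c\rho^k$. For small $\rho$, therefore,
$$f(\theta_j,0,x)=\tfrac14+\epsilon\omega_jw(x),$$
where $w(x)\ge1/2$ does not depend on $\omega$.

The Kullback divergence between the sample laws for two sign vectors differing only in $\omega_j$ is at most
$$Cn\epsilon^2g\,\mathbb P(X\in\tilde E_j)\le Cn\rho^{b_1\nu+s+k/2}.$$
Choose $\rho=cn^{-1/(b_1\nu+s+k/2)}$, so that their total variation distance is at most $1/2$. Average over $\omega$, pairing such vectors, and integrate over $X_{n+1}\in E_j$. For every estimator, the averaged risk is at least
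$$c\epsilon\,\mathbb P(X\in E)\ge c\rho^{b_1+s+d/L+\eta}.$$
Since $L$ and $\eta$ are arbitrary, this gives the second exponent in the definition of $r$.

For the exponent $1/\nu$, take instead
$$p=\tfrac12\Big(\zeta\Big/\!\int\zeta+p_0\Big),\qquad E_j=[4j\rho,(4j+1)\rho]\times[0,1]^k,\qquad\theta_j=e_1,$$
for $0\le j\le1/(8\rho)$. Build $v_j$ as before, and use (14) with $m_\omega=\sum_j\omega_jv_j$, $\epsilon=c\rho^{b_1}$ and $g=\epsilon^{1/b_2}$. Every marginal of $p$ is constant on $[-3d,3d]$, so (H2) holds. Now $w\ge c$, $\mathbb P(X\in E)\ge c$, and the divergence is at most $Cn\rho^{b_1\nu}$. The same argument gives $\mathcal R_n\ge cn^{-1/\nu}$.

*The model (2).* In both families $\mathbb E[Y\mid X]=0$. Add to (14) the term $c\,m_0(x_1)\,y\psi_1(y)$, where $m_0(x_1)=(d-|x_1-12d|)_+$ and $\psi_1(y)=(1-|y|)_+$. The regression becomes a nonzero multiple of $m_0(\langle X,e_1\rangle)$. Every marginal of $p$ is constant on $[9d,15d]$, so (H2) is preserved, and the rest of the argument is unchanged. ∎

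### Proof of Lemma 3.5

Put
$$T_0=\frac1n\sum_iK_i,\qquad T_1=\frac1{nh_H}\sum_iK_iH_i,\qquad\mu=\mathbb ET_0,\qquad\lambda=\frac{\log n}{nh_H}.$$
By (H2), $|\mathbb ET_1-\mu f|\le2M\epsilon\mu$. The summands of $T_0$ and $T_1$ are bounded by $C/h_H$ and have second moments at most $C\mu/h_H$. They are $Cn^2$-Lipschitz in $(a,\langle x,\theta\rangle,y)$, which ranges over a bounded set when $x\in[-M,M]^d$ and $|y|\le1$.

Apply Bernstein's inequality on a grid of mesh $n^{-4}$. With probability at least $1-n^{-2}$, simultaneously for all these parameters and all $\epsilon\in\mathcal E$,
$$|T_0-\mu|+|T_1-\mathbb ET_1|\le C\big(\sqrt{\mu\lambda}+\lambda\big).\tag{15}$$

We work on this event. If (1) holds, that is, $T_0\ge\lambda/\epsilon^2$, then $\mu\le CT_0$ and
$$|\hat f-f|\le C\big(\epsilon\mu+\sqrt{\mu\lambda}+\lambda\big)/T_0\le C\epsilon.$$
Since $\mu\ge\phi_x^*(h_K/2)$, condition (1) holds for every $\theta$ as soon as $\phi_x^*(h_K/2)\ge C\lambda/\epsilon^2$. The loss never exceeds $M$, so
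$$\mathcal R(\check f)\le Cn^{-1/\nu}+C\sum_{\epsilon\in\mathcal E}\epsilon\,\mathbb P\Big(\phi_X^*(h_K/2)<\frac{C\log n}{n\epsilon^\nu}\,h_K\Big).$$

The upper bound in Theorem 3.2 is trivially valid for $t>1$ as well. Each of the $O(\log n)$ terms of the sum is therefore at most
$$n^{o(1)}\min\big\{\epsilon(n\epsilon^\nu)^{-\gamma},\ \epsilon(n\epsilon^{\nu+k/(2b_1)})^{-1}\big\}.$$
If $\gamma\nu\ge1$, the first expression is at most $n^{-1/\nu}$. Otherwise the first expression increases with $\epsilon$ and the second decreases. They meet at $\epsilon=\rho^{b_1}$, where $\rho=n^{-1/(b_1\nu+s+k/2)}$, with common value $\rho^{b_1+s}$. In both cases $\mathcal R(\check f)\le n^{-r+o(1)}$.

Finally, let $s=0$ and use the single value $\epsilon=n^{-r}$. By (15), the loss of $\min(\hat f,M)$ at $x$ is at most
$$C\Big(\epsilon+\sqrt{\lambda/\phi_x^*(h_K/2)}\Big).$$
Integrating the first bound of Lemma 3.2 gives $\mathbb E\,\phi_X^*(h)^{-1/2}\le Ch^{-(d+1)/4-\eta/2}$. Since $\lambda h_K^{-(d+1)/2}=\epsilon^2\log n$, the risk is at most $n^{-r+o(1)}$. ∎
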